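# A Short Proof of the Fragmentation Theorem for t-Closeness over Multiple Numerical Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagai, Weber and Thammanna Gowda sanitize a table with several numerical sensitive attributes by cutting the space of sensitive values into rectangular fragments, and requiring each equivalence class to draw from the fragments in the same proportions as the whole table. Their main theorem bounds, for each attribute, the ordered earth mover's distance between such a class and the table. Its proof combines a delicate rearrangement of mass with an induction over fragmentations. We give a short, self-contained proof that uses one random experiment and the inequality $|u-w|\le u(1-w)+(1-u)w$ for $u,w\in[0,1]$. The proof applies to any number of numerical attributes, contains their farthest-vertex theorem as a special case, and allows each fragment's term in the bound to be multiplied by that fragment's relative width.

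**Keywords.** Data Privacy, Data Publishing, t-Closeness, Earth Mover's Distance, Coupling

## 1 Introduction

An organization that publishes a table of personal records must keep readers from learning sensitive facts about the people in it. Deleting names is not enough, since attributes like age and postal code can together single out a person. The records are therefore grouped into *equivalence classes*, within which such attributes are made indistinguishable.

Membership in a class can still be revealing, for example when everyone in the class has high blood pressure. The t-closeness principle of Li et al. [4] limits this leak. It asks that a sensitive attribute be distributed within each class nearly as it is in the whole table.

Bagai et al. [1] gave a method that meets this requirement for several numerical attributes at once, each with its own threshold. Its privacy guarantee rests on their Theorem 20, which we call the *fragmentation theorem*. Anyone who relies on the method relies on this theorem, so a proof that can be checked in a few minutes is worth having.

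### 1.1 Related Work

The proof in [1] has two parts. The first finds the distribution farthest from a given one (Theorem 10 there). It depends on a lemma that balances portions of mass about their center of gravity and tracks their movements (Lemma 9). The second part adds up the contributions of the fragments, by an induction over splits (Proposition 18) that uses two auxiliary inequalities (Propositions 5 and 7). Related methods appear in [6, 7, 9], which we have not examined in full. We know of no shorter published proof of the theorem.

For a single attribute, proportional selection goes back to Cao et al. [2], who divide the sensitive values into buckets and bound the distance by a sum of worst-case costs, one per bucket. Soria-Comas et al. [5, Proposition 2] give an explicit bound for equal-sized buckets of distinctly ranked values. The weighted bound below is of the same kind as these.

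Our tools are standard. Bounding the earth mover's distance by the cost of a coupling is classical; see Vallender [8]. Gehér et al. [3, Claim 2.3] use Harris's correlation inequality to show that two distributions on $[0,1]$ with common mean $\mu$ are at distance at most $2\mu(1-\mu)$. Their calculation extends to unequal means $\mu$ and $\nu$, where it gives the expression $\mu(1-\nu)+(1-\mu)\nu$ that also arises below. We claim no novelty for that estimate.

### 1.2 Our Contribution and Paper Organization

Our contribution is a direct proof of the whole fragmentation theorem. We pick a fragment at random, and then pick independently, inside it, one record of the table and one record of the class. The expected gap between the two records bounds the distance, and a one-line inequality bounds the expected gap. No result from the literature is assumed.

Section 2 fixes the definitions. Section 3 proves the theorem, derives its consequences, compares the proof with the alternatives, and treats any number of attributes. Section 4 concludes.

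## 2 Mathematical Preliminaries

We follow the notation of [1], and work with two sensitive attributes until Section 3.4.

### 2.1 Tables and Equivalence Classes

Let the attributes take values $x_1<\cdots<x_m$ and $y_1<\cdots<y_n$. A table is described by the $m\times n$ matrix $\mathcal M$ whose entry $\mathcal M[i,j]$ counts the records with values $(x_i,y_j)$. A nonempty equivalence class is described in the same way by a matrix $\mathcal E$. Nothing below requires more of $\mathcal M$ and $\mathcal E$ than that they be nonzero matrices with nonnegative real entries, except where we speak of records.

For a matrix $\mathcal A$, we write $|\mathcal A|$ for the sum of its entries, $\overline{\mathcal A}$ for $\mathcal A/|\mathcal A|$, and $\mathcal R_{\mathcal A}$ and $\mathcal C_{\mathcal A}$ for its vectors of row sums and column sums. Thus $\mathcal R_{\overline{\mathcal M}}$ and $\mathcal R_{\overline{\mathcal E}}$ are the distributions of the first attribute in the table and in the class.

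### 2.2 The Earth Mover's Distance

**Definition 1** (Distance and Closeness)**.** For nonnegative vectors $P=\langle p_1,\dots,p_k\rangle$ and $Q=\langle q_1,\dots,q_k\rangle$ with equal sums, the *earth mover's distance* is

$$\delta(P,Q)=\frac1{k-1}\sum_{s=1}^{k-1}\Big|\sum_{i\le s}(p_i-q_i)\Big|$$

if $k\ge2$, and $0$ if $k=1$. A class $\mathcal E$ is *$(t_X,t_Y)$-close* if $\delta(\mathcal R_{\overline{\mathcal M}},\mathcal R_{\overline{\mathcal E}})\le t_X$ and $\delta(\mathcal C_{\overline{\mathcal M}},\mathcal C_{\overline{\mathcal E}})\le t_Y$.

**Definition 2** (The Quantity $\Delta$)**.** Let $P$ be a nonnegative vector of length $k\ge2$ and sum $\alpha>0$. Its mean position, on a scale from $0$ to $1$, is

$$\mu_P=\sum_{i=1}^k\frac{p_i}{\alpha}\cdot\frac{i-1}{k-1},$$

and we set

$$\Delta(P)=\alpha\max(\mu_P,\,1-\mu_P).$$

If $k=1$ or $P=0$, we set $\Delta(P)=0$.

This is the $\Delta$ of [1], written explicitly. There, $V^{(j)}$ denotes the vector with all the mass $\alpha$ at index $j$, and $P$ is *left-heavy* if its center of gravity $\sum_i ip_i/\alpha$ is less than $(k+1)/2$, that is, if $\mu_P<1/2$. Then $\Delta(P)$ is defined as $\delta(P,V^{(k)})$ for left-heavy $P$, and as $\delta(P,V^{(1)})$ otherwise. Counting how often each $p_i$ occurs in the sums of Definition 1 gives

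$$\delta(P,V^{(1)})=\sum_i p_i\frac{i-1}{k-1}=\alpha\mu_P,\qquad \delta(P,V^{(k)})=\sum_i p_i\frac{k-i}{k-1}=\alpha(1-\mu_P),$$

so the two definitions agree. For example, $P=\langle0.5,0.3,0.2\rangle$ has $\mu_P=0.35$ and $\Delta(P)=\delta(P,V^{(3)})=0.65$.

### 2.3 Fragmentations

**Definition 3** (Fragments and Conformance)**.** A *fragment* $F$ is a rectangle of cells $\{a,\dots,b\}\times\{c,\dots,d\}$, which we identify with the corresponding submatrix of $\overline{\mathcal M}$. Its *widths* are $h_F=b-a$ and $h'_F=d-c$. A *fragmentation* $\mathcal F$ is a partition of all $mn$ cells into fragments. A class $\mathcal E$ *conforms* to $\mathcal F$ if, for every $F\in\mathcal F$, the entries of $\overline{\mathcal E}$ in the cells of $F$ add up to $|F|$.

The fragmentations of [1] are those obtained by repeatedly splitting a rectangle in two. Definition 3 includes all of them.

**Definition 4** (Aggregate Bounds)**.** For a fragmentation $\mathcal F$, let

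$$\widehat{\mathcal R}_{\mathcal F}=\sum_{F\in\mathcal F}\Delta(\mathcal R_F),\qquad \widehat{\mathcal C}_{\mathcal F}=\sum_{F\in\mathcal F}\Delta(\mathcal C_F).$$

## 3 Our Proof

### 3.1 The Fragmentation Theorem

The first sentence of the following statement is Theorem 20 of [1].

**Theorem 5.** *If $\mathcal E$ conforms to a fragmentation $\mathcal F$, then $\mathcal E$ is $(\widehat{\mathcal R}_{\mathcal F},\widehat{\mathcal C}_{\mathcal F})$-close. Moreover, for $m\ge2$ and $n\ge2$ respectively,*

$$\delta(\mathcal R_{\overline{\mathcal M}},\mathcal R_{\overline{\mathcal E}})\le\sum_{F\in\mathcal F}\frac{h_F}{m-1}\,\Delta(\mathcal R_F),\qquad \delta(\mathcal C_{\overline{\mathcal M}},\mathcal C_{\overline{\mathcal E}})\le\sum_{F\in\mathcal F}\frac{h'_F}{n-1}\,\Delta(\mathcal C_F).\tag{1}$$

*Proof.* By symmetry we treat only rows. The distance is $0$ when $m=1$, and $h_F\le m-1$ always, so it suffices to prove the first inequality in (1).

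Choose a fragment $F$ with probability $|F|$. Then choose two cells of $F$ independently, the first with probabilities $\overline{\mathcal M}[i,j]/|F|$ and the second with probabilities $\overline{\mathcal E}[i,j]/|F|$. The latter sum to $1$ by conformance. Overall, the two cells have distributions $\overline{\mathcal M}$ and $\overline{\mathcal E}$, so their row indices $I$ and $J$ have distributions $\mathcal R_{\overline{\mathcal M}}$ and $\mathcal R_{\overline{\mathcal E}}$. The indicators $\mathbf 1_{I\le s}$ and $\mathbf 1_{J\le s}$ differ for exactly $|I-J|$ values of $s$, so

$$(m-1)\,\delta(\mathcal R_{\overline{\mathcal M}},\mathcal R_{\overline{\mathcal E}})=\sum_{s=1}^{m-1}\big|\mathbb E[\mathbf 1_{I\le s}-\mathbf 1_{J\le s}]\big|\le\mathbb E|I-J|.\tag{2}$$

Now condition on $F$, and let $a$ be its first row. If $h_F=0$, then $I=J$. Otherwise $U=(I-a)/h_F$ and $W=(J-a)/h_F$ are independent and lie in $[0,1]$. The mean of $U$ is $\mu=\mu_{\mathcal R_F}$; call the mean of $W$ $\nu$. Since

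$$|U-W|=|U(1-W)-(1-U)W|\le U(1-W)+(1-U)W,\tag{3}$$

independence gives

$$\mathbb E\big[\,|U-W|\;\big|\;F\,\big]\le\mu(1-\nu)+(1-\mu)\nu\le\max(\mu,1-\mu)=\frac{\Delta(\mathcal R_F)}{|F|}.\tag{4}$$

Multiplying by $h_F|F|$ and summing over $F$ yields $\mathbb E|I-J|\le\sum_F h_F\,\Delta(\mathcal R_F)$. With (2), this proves (1). □

### 3.2 Consequences

The farthest-vertex theorem, Theorem 10 of [1], is the hardest step of the original proof. Here it is the case of a single fragment.

**Corollary 6.** *Let $P$ and $Q$ be nonnegative $k$-vectors with the same sum $\alpha>0$. Then $\delta(P,Q)\le\delta(P,V^{(k)})$ if $P$ is left-heavy, and $\delta(P,Q)\le\delta(P,V^{(1)})$ otherwise.*

*Proof.* Regard $P$ and $Q$ as $k\times1$ matrices $\mathcal M$ and $\mathcal E$, and take the fragmentation with one fragment, to which $\mathcal E$ necessarily conforms. Theorem 5 gives $\delta(P/\alpha,Q/\alpha)\le\Delta(P/\alpha)$. Multiplying by $\alpha$ gives $\delta(P,Q)\le\Delta(P)$, which is the claim. □

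The privacy guarantee of the sanitization method follows as well.

**Corollary 7.** *Let $\mathcal F$ be a fragmentation with $\widehat{\mathcal R}_{\mathcal F}\le t_X$ and $\widehat{\mathcal C}_{\mathcal F}\le t_Y$. Let $N_F$ be the number of records of the table in $F$, and let $c$ be the greatest common divisor of the $N_F$. If the records are divided into $c$ classes, each receiving $N_F/c$ records from every $F$, then each class is $(t_X,t_Y)$-close.*

*Proof.* Each class has $|\mathcal M|/c$ records, of which the fraction $N_F/|\mathcal M|=|F|$ lies in $F$. So it conforms to $\mathcal F$, and Theorem 5 applies. □

A suitable $\mathcal F$ exists for all $t_X,t_Y\ge0$, because the fragmentation into single cells has both aggregate bounds equal to $0$. When $m,n\ge2$, the corollary also holds with the smaller bounds (1) in place of the aggregate bounds.

The weights in (1) can matter a great deal. Let $n=1$, let each of $m=q\ell$ values occur once, where $\ell\ge2$, and take $q$ fragments of $\ell$ consecutive values. Each fragment has $\Delta(\mathcal R_F)=1/(2q)$, so $\widehat{\mathcal R}_{\mathcal F}=1/2$ however many fragments there are. The bound (1) is instead

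$$\frac{\ell-1}{2(m-1)},$$

which is the bound of Soria-Comas et al. [5]. It is attained by the class consisting of the smallest value of each fragment. Indeed, at the $r$-th value of a fragment the two cumulative sums differ by $(\ell-r)/m$, and these differences total $(\ell-1)/2$.

### 3.3 Simplicity of Our Proof

Inequality (2) does the work of Propositions 5, 7 and 18 of [1], and makes the union and splitting operations on fragments unnecessary. Inequalities (3) and (4) do the work of Lemma 9 and Theorem 10. The left-heavy and remaining cases need no separate treatment, since (4) passes through an average of $\mu$ and $1-\mu$.

It is also fair to compare with the routine shortening of [1] by convexity, which has three stages:

1. Decompose the distance over the fragments, accounting for their different lengths.
2. Use convexity of $\delta(P,\cdot)$ to reduce to a point mass $V^{(j)}$.
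3. Compute $\delta(P,V^{(j)})$ for general $j$, and use convexity in $j$ to reduce to an endpoint.

In our proof, the coupling performs the first two stages at once, and the identity in (3) replaces the third. No extremal distribution has to be located. An argument based on [3] would likewise need the first stage, followed by a correlation inequality for monotone functions. Ours needs only the triangle inequality and the product rule for means of independent variables.

### 3.4 Generalization to Any Number of Sensitive Attributes

Suppose there are $d$ numerical attributes, the $r$-th having $m_r$ values. Then $\mathcal M$ and $\mathcal E$ are $d$-dimensional arrays, fragments are boxes, and conformance is defined as before. Let $\mathcal R_{(\mathcal A,r)}$ be the vector obtained by summing $\mathcal A$ over all coordinates except the $r$-th. Let $h_{F,r}$ be the difference between the last and first $r$-th coordinates of the box $F$.

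**Theorem 8.** *If $\mathcal E$ conforms to a partition $\mathcal F$ of the cells into boxes, then for every attribute $r$ with $m_r\ge2$,*

$$\delta\big(\mathcal R_{(\overline{\mathcal M},r)},\mathcal R_{(\overline{\mathcal E},r)}\big)\le\sum_{F\in\mathcal F}\frac{h_{F,r}}{m_r-1}\,\Delta(\mathcal R_{(F,r)})\le\sum_{F\in\mathcal F}\Delta(\mathcal R_{(F,r)}).$$

*If $m_r=1$, the distance is $0$.*

*Proof.* Choose a box and two of its cells as in the proof of Theorem 5, and let $I$ and $J$ be their $r$-th coordinates. Then (2)–(4) hold with $m_r$, $h_{F,r}$ and $\mathcal R_{(\cdot,r)}$ in place of $m$, $h_F$ and $\mathcal R_{(\cdot)}$. Multiply (4) by $h_{F,r}|F|$ and sum over $F$. □

This includes the general statement in Section 3.4 of [1].

## 4 Conclusions

We proved the fragmentation theorem of Bagai et al. [1], for any number of numerical attributes, by comparing two records drawn independently from a common random fragment. The same argument gives their farthest-vertex theorem and a bound weighted by fragment widths.

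Every fragmentation that meets given thresholds under the aggregate bounds also meets them under the weighted ones, and the example in Section 3.2 shows that the converse fails. Measuring the resulting gain in utility on real tables is a natural next step. Categorical attributes are not covered here, since (2) and (3) use the linear order of the values.

## References

[1] R. Bagai, E. Weber, and V. Thammanna Gowda. Data sanitization for t-closeness over multiple numerical sensitive attributes. *Transactions on Data Privacy*, 16(3):191–210, 2023.

[2] J. Cao, P. Karras, P. Kalnis, and K.-L. Tan. SABRE: A sensitive attribute bucketization and redistribution framework for t-closeness. *The VLDB Journal*, 20(1):59–81, 2011.

[3] G. P. Gehér, T. Titkos, and D. Virosztek. Isometric study of Wasserstein spaces – the real line. arXiv:2002.00859, 2020.

[4] N. Li, T. Li, and S. Venkatasubramanian. t-closeness: Privacy beyond k-anonymity and l-diversity. In *Proceedings of the 23rd IEEE International Conference on Data Engineering*, pages 106–115, 2007.

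[5] J. Soria-Comas, J. Domingo-Ferrer, D. Sánchez, and S. Martínez. t-closeness through microaggregation: Strict privacy with enhanced utility preservation. *IEEE Transactions on Knowledge and Data Engineering*, 27(11):3098–3110, 2015.

[6] V. Thammanna Gowda. *Methods to Achieve t-Closeness for Privacy Preserving Data Publishing*. Dissertation, Wichita State University, 2023.

[7] V. Thammanna Gowda and R. Bagai. Generating t-closed partitions of datasets with multiple sensitive attributes. In *Proceedings of the 7th International Conference on Cryptography, Security and Privacy*, pages 107–111, 2023.

[8] S. S. Vallender. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18(4):784–786, 1974.

[9] E. Weber. *A Method for t-Close Anonymization in the Presence of Multiple Numerical Sensitive Attributes*. Thesis, Wichita State University, 2020.
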